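# A Short Convergence Proof for a Nonmonotonic Trust Region Method with Equality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the global convergence theorem for Zhu's nonmonotonic trust region method. For smooth data, bounded trial points, bounded Hessian approximations and independent constraint gradients, the Kuhn-Tucker residual has lower limit zero. The nonmonotonic test is handled by taking a single upper limit of the merit values. An example shows that the accompanying claim that *every* limit point is a Kuhn-Tucker point is false under these assumptions. We prove that claim when the method is monotonic or the approximations are uniformly positive definite. Both of Zhu's superlinear rates are also derived directly, under his local assumptions.

## 1. Introduction

We study the problem

$$\min f(x)\quad\text{subject to}\quad c(x)=0, \tag{1.1}$$

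with $f:R^n\to R$ and $c:R^n\to R^m$ twice continuously differentiable and $m\le n$. Zhu [12] globalized the reduced Hessian method of Nocedal and Overton [9] by a trust region, an $l_1$ penalty function and a correction step. Following Grippo, Lampariello and Lucidi [8] and Deng, Xiao and Zhou [5], his method tests a trial point against a reference value, the largest of several recent merit values. His main result [12, Theorem 3.7] is that the Kuhn-Tucker residual has lower limit zero.

Existing proofs of such results follow the reference values through the iteration. Zhu shows that they decrease, runs the backward induction of [8], and takes his basic estimates from [11]. For unconstrained problems, Ahookhosh and Ghaderi [1] use the fact that the reference values and the function values have a common limit. So does the simplified line search analysis of Grapiglia and Sachs [7, Corollary 3.2]. This fact can fail for Zhu's method (Example 3.3).

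Closest to our proof are two arguments that start from a lower bound on the radius or step size. Toint [10] (see also [4, §10.1]) then adds up decreases along a chain of reference iterations. Ding, Tran and Vicente [6, §3.1], treating direct search, build a Lyapunov function from shifted copies of the stored values.

We keep the classical Cauchy estimate and lower bound on the radius [4, Chapter 6], but need no monotonicity lemma, backward induction, chain or Lyapunov function. If the residual stayed away from zero, every late accepted value would lie a fixed amount below the upper limit of the merit values, which is absurd. Comparing a delayed maximum with an eventual bound is a familiar device, for instance for asynchronous iterations [2]. The point here is that it replaces the whole nonmonotonic part of the analysis.

Zhu's theorem continues with the words that every limit point is a Kuhn-Tucker point, although he notes after the proof that he has obtained only the lower limit. We prove the lower limit statement in full and show that the stronger wording is false.

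Section 2 states the method. In Section 3, Lemma 3.1 and Theorem 3.2 make up the entire proof of the main result, and the rest of that section treats limit points. Section 4 proves the local rates of [12, Theorem 4.4]. No proof relies on a cited result.

## 2. Algorithm

Let $\|\cdot\|$ be the Euclidean norm or the matrix norm it induces. Write $g=\nabla f$, and let $A=\nabla c$ be the $n\times m$ matrix of constraint gradients. Factor $A=YR$, where $[Y,Z]$ is orthogonal and $R$ is nonsingular and upper triangular. The reduced gradient $\bar g=Z^Tg$ and the multiplier $\lambda=R^{-1}Y^Tg$ satisfy

$$g=Z\bar g+A\lambda. \tag{2.1}$$

The Kuhn-Tucker points are the zeros of the residual

$$\omega=\|\bar g\|+\|c\|=\|g-A\lambda\|+\|c\|.$$

A subscript $k$ denotes evaluation at $x_k$. The index $k$ counts all trial steps, accepted or not.

Given a radius $\Delta_k>0$ and a symmetric matrix $B_k$, let $z_k$ solve

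$$(S_k)\qquad \min\ q_k(z)=\bar g_k^Tz+\tfrac12z^TB_kz\quad\text{subject to}\quad\|z\|\le\Delta_k .$$

Put $\alpha_k=\min\{1,\Delta_k/(\|R_k^{-1}\|\,\|c_k\|)\}$, with $\alpha_k=1$ if $c_k=0$, and put $y_k=-\alpha_kR_k^{-T}c_k$. The main step and its correction are

$$p_k=Y_ky_k+Z_kz_k,\qquad d_k=Y_kR_k^{-T}\big[(1-\alpha_k)c_k-c(x_k+p_k)\big]. \tag{2.2}$$

In particular,

$$A_k^Tp_k=-\alpha_kc_k,\qquad \|p_k\|^2=\|y_k\|^2+\|z_k\|^2\le2\Delta_k^2. \tag{2.3}$$

The merit function is $\phi(x,\rho)=f(x)+\rho\|c(x)\|_1$. For a fixed $\tau>0$, its parameter is

$$\rho_k=\begin{cases}\rho_{k-1},&\text{if }\rho_{k-1}\ge\|\lambda_k\|_\infty+\tau,\\ \max\{\rho_{k-1},\|\lambda_k\|_\infty\}+\tau,&\text{otherwise.}\end{cases} \tag{2.4}$$

Write $\phi_k=\phi(x_k,\rho_k)$ and $\phi_k^+=\phi(x_k+p_k+d_k,\rho_k)$. The actual and predicted decreases are

$$D_k=\phi_k-\phi_k^+,\qquad P_k=-q_k(z_k)+\alpha_k\big(\lambda_k^Tc_k+\rho_k\|c_k\|_1\big).$$

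Since $\rho_k\ge\|\lambda_k\|_\infty+\tau$,

$$P_k\ge-q_k(z_k)+\tau\alpha_k\|c_k\|_1\ge0. \tag{2.5}$$

Finally, fix an integer $M\ge0$, and take $m(0)=0$ and $0\le m(k)\le\min\{m(k-1)+1,M\}$. Let $l(k)$ maximize $\phi_j$ over $k-m(k)\le j\le k$.

**Algorithm NTRA** [12]. Fix $0<\mu<\eta<1$ and $0<r_0\le r_1<1\le r_2$.

*Step 0.* Choose $x_0,\Delta_0,B_0,\rho_{-1}$ and set $k=0$.

*Step 1.* Compute $p_k$ and stop if it is zero. Otherwise compute $d_k,\rho_k,D_k,P_k$.

*Step 2.* The iteration is *successful* if

$$\phi_k^+\le\phi_{l(k)}-\mu P_k. \tag{2.6}$$

In that case set $x_{k+1}=x_k+p_k+d_k$ and update $B_k$ by the BFGS or DFP formula. Choose $\Delta_{k+1}\in[\Delta_k,r_2\Delta_k]$ if $D_k\ge\eta P_k$, or $\Delta_{k+1}\in[r_1\Delta_k,\Delta_k)$ if $D_k\le\eta P_k$.

*Step 3.* If (2.6) fails, keep the point and the matrix, and choose $\Delta_{k+1}\in[r_0\Delta_k,r_1\Delta_k]$.

*Step 4.* Increase $k$ by one and return to Step 1.

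If $p_k=0$, then $\omega_k=0$, so we consider only infinite runs. We always have $\Delta_{k+1}\ge r_0\Delta_k$. Moreover, since $\phi_{l(k)}\ge\phi_k$,

$$D_k>\eta P_k\quad\Longrightarrow\quad\text{iteration $k$ is successful and }\Delta_{k+1}\ge\Delta_k. \tag{2.7}$$

## 3. Global Convergence

The assumptions are those of [12].

**Assumption A1.** The points $x_k$, $x_k+p_k$ and $x_k+p_k+d_k$ lie in a compact convex set $\Omega$, on which $\nabla^2f$ and all $\nabla^2c_i$ are Lipschitz continuous.

**Assumption A2.** $A(x)$ has rank $m$ for every $x\in\Omega$.

**Assumption A3.** The factors $Y,Z,R$ are Lipschitz continuous on $\Omega$.

**Assumption A4.** There is a constant $b$ with $\|B_k\|\le b$ for all $k$.

In [12], A4 is written as $v^TB_kv\le b\|v\|^2$. For positive definite BFGS or DFP matrices this is the same condition, and the norm bound is what Lemma 3.3 of [12] requires. Our proofs allow any symmetric matrices satisfying A4. Assumption A3 is used only in Section 4.

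By A1 and A2, $\lambda_k$ is bounded and $\|R_k^{-1}\|\le r$ for some $r$. Rule (2.4) changes $\rho$ only while it is below $\sup_k\|\lambda_k\|_\infty+\tau$, and then raises it by at least $\tau$. Hence $\rho_k$ is eventually constant and $\phi_k$ is bounded.

**Lemma 3.1.** *Under A1, A2 and A4, there are constants $\kappa,C>0$ such that, for all $k$,*

$$P_k\ge\kappa\big(\tfrac12\|\bar g_k\|^2+\tau\|c_k\|_1\big)\min\{1,\Delta_k\}, \tag{3.1}$$

$$\|d_k\|\le C\|p_k\|^2,\qquad |D_k-P_k|\le C\Delta_k^2. \tag{3.2}$$

*Proof.* Let $1/\kappa$ be a common upper bound for $1$, $b$, $\|\bar g_k\|$ and $\|R_k^{-1}\|\,\|c_k\|$. Put $\theta=\kappa\min\{1,\Delta_k\}$. Then $\alpha_k\ge\theta$. Also $-\theta\bar g_k$ is feasible for $(S_k)$ and $\theta b\le1$, so $q_k(z_k)\le-\frac12\theta\|\bar g_k\|^2$. Now (2.5) gives (3.1).

Taylor's formula and (2.3) give $c(x_k+p_k)=(1-\alpha_k)c_k+O(\|p_k\|^2)$, so $d_k=O(\|p_k\|^2)$ by (2.2). As $f$ and $c$ are Lipschitz on $\Omega$,

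$$\phi_k^+=\phi(x_k+p_k,\rho_k)+O(\|p_k\|^2)=\phi_k+g_k^Tp_k-\alpha_k\rho_k\|c_k\|_1+O(\|p_k\|^2).$$

By (2.1), (2.3) and A4, $g_k^Tp_k=q_k(z_k)-\alpha_k\lambda_k^Tc_k+O(\|p_k\|^2)$. Thus $D_k-P_k=O(\|p_k\|^2)=O(\Delta_k^2)$. ∎

**Theorem 3.2.** *Under A1, A2 and A4, every infinite run of Algorithm NTRA satisfies*

$$\liminf_{k\to\infty}\big(\|Z_k^Tg_k\|+\|c_k\|\big)=0.$$

*In particular, some limit point of $\{x_k\}$ is a Kuhn-Tucker point of (1.1).*

*Proof.* Suppose the lower limit is positive. By (3.1), there are $\varepsilon>0$ and $k_0$ such that, for $k\ge k_0$, the parameter $\rho_k$ is constant and $P_k\ge\varepsilon\min\{1,\Delta_k\}$. By (3.2),

$$D_k-\eta P_k\ge(1-\eta)\varepsilon\min\{1,\Delta_k\}-C\Delta_k^2,$$

which is positive whenever $\Delta_k$ is below some fixed $\delta>0$. By (2.7), such a radius is never reduced, so $\Delta_k\ge\min\{\Delta_{k_0},r_0\delta\}$ for $k\ge k_0$. Hence $\mu P_k\ge2\gamma$ for these $k$ and some $\gamma>0$. Also, infinitely many iterations are successful, since otherwise Step 3 would drive $\Delta_k$ to zero.

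Let $\Phi=\limsup\phi_k$, a finite number. Since $l(k)\to\infty$, we have $\phi_{l(k)}\le\Phi+\gamma$ for large $k$. By (2.6), every sufficiently late successful iteration therefore gives

$$\phi_{k+1}\le\Phi-\gamma .$$

An unsuccessful iteration leaves the merit value unchanged. So $\phi_k\le\Phi-\gamma$ for all large $k$, contrary to the definition of $\Phi$.

The last assertion follows because $\omega$ is continuous on the compact set $\Omega$. ∎

**Remark.** The proof uses only two properties of the reference index: $\phi_{l(k)}\ge\phi_k$, and $l(k)\to\infty$ when there are infinitely many successes. It thus also covers a memory that skips rejected trials, and any unbounded memory with $k-m(k)\to\infty$.

We next show that "some limit point" cannot be replaced by "every limit point", even with positive definite BFGS or DFP matrices. We use the standard device of placing bump functions along a prescribed orbit.

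**Example 3.3.** Let $M\ge2$ and $m(k)=\min\{k,M\}$. The other parameters are arbitrary. For $j\ge1$ put

$$u_j=-2^{-j},\qquad w_j=1+2^{-j},\qquad \varepsilon_j=2^{-j^2},\qquad \delta_j=1+3\cdot2^{-j},$$

so that $\delta_j=w_{j-1}-u_j$ for $j\ge2$. Take $\chi\in C^\infty(R)$ equal to $1$ on $[-\frac18,\frac18]$ and to $0$ outside $[-\frac14,\frac14]$. Define

$$F(t)=t\,\chi(t-1)+\sum_{j\ge1}\tfrac12\varepsilon_j(t-w_j)^2\chi(2^jt+1).$$

The terms have disjoint supports. The $i$th derivative of the $j$th summand is $O(2^{ij}\varepsilon_j)$, so $F\in C^\infty$. We have $F(t)=t$ near $1$, and $F(t)=\frac12\varepsilon_j(t-w_j)^2$ for $|t-u_j|\le2^{-j-3}$.

Take $f(t,s)=F(t)$ and $c(t,s)=s$, and start on the line $s=0$. Then $y_k=0$, $d_k=0$ and $\phi_k=F(t_k)$. Both update formulas reduce to the secant slope

$$B_{k+1}=\frac{F'(t_{k+1})-F'(t_k)}{t_{k+1}-t_k}.$$

Suppose that, for a sufficiently large $j$, the current state satisfies

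$$t=w_{j-1},\qquad\Delta=\delta_j,\qquad0<B\le1/\delta_j. \tag{3.3}$$

The next three iterations can run as follows.

1. Since $F'(t)=1$ and $1/B\ge\Delta$, the step is $-\delta_j$ and ends at $u_j$. Here $D=1+o(1)$ and $P\le\delta_j=1+o(1)$, so $D>\eta P$. The step is accepted, and we keep the radius. The new $B$ is $1+o(1)$.

2. The step from $u_j$ is positive and of size $O(\varepsilon_j)$. It ends at a point $v_j$ of the same quadratic piece. As $B>\varepsilon_j$, we have $D>P$. The step is accepted, and we keep the radius. The new $B$ is exactly $\varepsilon_j$.

3. The model now coincides with that quadratic. Its minimizer $w_j$ is within distance $\delta_j$ of $v_j$, so it is the trial point. Here $P=O(\varepsilon_j)$, while the reference value is at least $F(w_{j-1})=F(w_j)+2^{-j}$. The step is therefore accepted. Since $D<0$, the radius must shrink, and we choose $\delta_{j+1}\in[r_1\delta_j,\delta_j)$. The new $B$ satisfies
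$$\frac1B=\frac{w_j-v_j}{1-F'(v_j)}=1+2\cdot2^{-j}+O(\varepsilon_j)>\delta_{j+1}.$$

This restores (3.3) with $j+1$ in place of $j$. Starting from such a state, we obtain an admissible infinite run satisfying A1–A4. It has the limit point $(1,0)$, which is not a Kuhn-Tucker point because $F'(1)=1$. The merit values accumulate at both $0$ and $1$.

The example combines nonmonotonicity with nearly singular matrices, and removing either feature restores the claim. To see this we need one more inequality, also used in Section 4. The function $\theta\mapsto q_k(\theta z_k)$ is minimized over $[0,1]$ at $\theta=1$, so its derivative there is nonpositive. Together with (2.5) and $\|y_k\|\le r\alpha_k\|c_k\|_1$, this gives

$$z_k^TB_kz_k\le-\bar g_k^Tz_k,\qquad P_k\ge\tfrac12z_k^TB_kz_k+\frac{\tau}{r}\|y_k\|. \tag{3.4}$$

The following supplement is proved by standard arguments from [8] and [4, §6.4].

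**Proposition 3.4.** *Assume A1, A2 and A4. Suppose that $M=0$, or that the eigenvalues of all $B_k$ have a common positive lower bound. Then $\omega_k\to0$, so every limit point is a Kuhn-Tucker point.*

*Proof.* If $x_k$ is eventually constant, apply Theorem 3.2. Otherwise discard the unsuccessful iterations and those before $\rho_k$ settles, and renumber. For large $k$,

$$\phi_{k+1}\le\psi_k-\mu P_k,\qquad\text{where }\psi_k=\max\{\phi_{k-M},\dots,\phi_k\}.$$

Thus $\psi_k$ is eventually nonincreasing, with a limit $\Phi$.

We claim that $\phi_k\to\Phi$, and hence $P_k\to0$. This is clear if $M=0$. In the other case, (3.4) and the boundedness of $y_k$ give $\|p_k\|^2=O(P_k)$, so $\phi_{k+1}-\phi_k=O(\sqrt{P_k})$. Along any indices tending to infinity on which $\phi_{k+1}\to\Phi$, we therefore have $P_k\to0$ and $\phi_k\to\Phi$. Start from an index in $[k,k+M]$ attaining $\psi_{k+M}$, and apply this observation at most $M$ times. The claim follows.

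Fix $\varepsilon>0$. On the indices with $\omega_k\ge\varepsilon$, (3.1) forces $\Delta_k\to0$. The function $\omega$ is Lipschitz on $\Omega$, and $x_{k+1}-x_k=O(\Delta_k)$. So Lemma 3.1 provides $\gamma,\gamma'>0$ such that, for all large such $k$,

$$\phi_k-\phi_{k+1}\ge\gamma\Delta_k\ge\gamma'(\omega_k-\omega_{k+1}).$$

Suppose $\omega_i\ge2\varepsilon$ for a large $i$. By Theorem 3.2 there is a first $j>i$ with $\omega_j<\varepsilon$. Summation gives $\phi_i-\phi_j\ge\gamma'\varepsilon$, which is impossible for large $i$ because $\phi_k$ converges. ∎

## 4. Local Convergence Rate

Let $L(x,\lambda)=f(x)-\lambda^Tc(x)$. We add the local assumptions of [12].

**Assumption A5.** $x_k\to x_*$, where $c_*=0$ and $g_*=A_*\lambda_*$.

**Assumption A6.** With $W_*=\nabla^2_{xx}L(x_*,\lambda_*)$ and $H=Z_*^TW_*Z_*$, there is $a>0$ such that $z^THz\ge a\|z\|^2$ for all $z$.

**Assumption A7.** $\|(B_k-H)z_k\|=o(\|p_k\|)$.

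Write $e_k=x_k-x_*$ and $\hat e_k=x_k+p_k-x_*$. Since $Z_k^TA_k=0$, Taylor's formula gives

$$c_k=A_k^Te_k+o(\|e_k\|),\qquad \bar g_k=Z_k^T\nabla_xL(x_k,\lambda_*)=Z_k^TW_*e_k+o(\|e_k\|). \tag{4.1}$$

Expanding $c$ about $x_k+p_k$ and using (2.2), we also get

$$c(x_k+p_k+d_k)=(1-\alpha_k)c_k+O(\|p_k\|\,\|d_k\|). \tag{4.2}$$

**Lemma 4.1.** *Under A1–A7, $p_k=O(\|e_k\|)$. For all large $k$, iteration $k$ is successful, $\alpha_k=1$ and $B_kz_k=-\bar g_k$.*

*Proof.* By A6, A7 and the first inequality of (3.4), $a\|z_k\|\le\|\bar g_k\|+o(\|p_k\|)$. Also $\|y_k\|\le r\|c_k\|$. Hence (4.1) gives $p_k=O(\|e_k\|)$, and $p_k\to0$.

Put $N_k=\|z_k\|^2+\|y_k\|>0$. For large $k$ we have $\|p_k\|^2\le N_k$. The second inequality of (3.4), with A6 and A7, then gives $P_k\ge\gamma N_k$ for large $k$ and some $\gamma>0$.

The full step $s_k=p_k+d_k$ equals $Z_kz_k+O(N_k)$ and satisfies $Z_k^Ts_k=z_k$. By (2.1), $\nabla_xL(x_k,\lambda_k)=Z_k\bar g_k$. Using $\lambda_k\to\lambda_*$, $Z_k\to Z_*$ and A7, we obtain

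$$L(x_k+s_k,\lambda_k)-L(x_k,\lambda_k)=\bar g_k^Tz_k+\tfrac12z_k^THz_k+o(N_k)=q_k(z_k)+o(N_k).$$

Now $\phi(\cdot,\rho_k)=L(\cdot,\lambda_k)+\lambda_k^Tc+\rho_k\|c\|_1$, and the remainder in (4.2) is $o(N_k)$. Therefore $D_k=P_k+o(N_k)>\eta P_k$ for large $k$.

By (2.7), all late iterations are successful and the radii are bounded away from zero. Since $c_k\to0$ and $z_k\to0$, eventually $\alpha_k=1$ and $z_k$ is an interior minimizer in $(S_k)$. ∎

The first rate below is of the kind proved in [9]. One-step superlinear convergence of an intermediate sequence was shown for related methods by Byrd [3].

**Theorem 4.2.** *Under A1–A7,*

$$\lim_{k\to\infty}\frac{\|x_{k+1}-x_*\|}{\|x_{k-1}-x_*\|}=0,\qquad \lim_{k\to\infty}\frac{\|x_k+p_k-x_*\|}{\|x_{k-1}+p_{k-1}-x_*\|}=0.$$

*Proof.* Let $k$ be large. By Lemma 4.1, (4.1) and A7,

$$A_k^T\hat e_k=A_k^Te_k-c_k=o(\|e_k\|),$$

$$Z_k^TW_*\hat e_k=\bar g_k+B_kz_k+Z_k^TW_*Y_ky_k+o(\|e_k\|)=O(\|c_k\|)+o(\|e_k\|).$$

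The linear maps $v\mapsto(A_k^Tv,\,Z_k^TW_*v)$ converge to a map that is injective by A6. Hence

$$\|\hat e_k\|=O(\|c_k\|)+o(\|e_k\|). \tag{4.3}$$

Since $\alpha_k=1$, (2.2) gives $d_k=O(\|c(x_k+p_k)\|)=O(\|\hat e_k\|)$. With (4.2), this yields

$$e_{k+1}=\hat e_k+d_k=O(\|\hat e_k\|),\qquad c_{k+1}=o(\|\hat e_k\|). \tag{4.4}$$

Substituting into (4.3) at index $k+1$ gives $\hat e_{k+1}=o(\|\hat e_k\|)$, the second limit. As $\hat e_{k-1}=e_{k-1}+p_{k-1}=O(\|e_{k-1}\|)$, the first follows:

$$e_{k+1}=O(\|\hat e_k\|)=o(\|\hat e_{k-1}\|)=o(\|e_{k-1}\|).$$

The denominators are eventually nonzero, by (4.4) and $0\ne p_k=O(\|e_k\|)$. ∎

**Remark.** The proof of Lemma 4.1 shows that $D_k>0$ for large $k$. Under A1–A7 the merit values therefore eventually decrease at every step, whatever the value of $M$.

## References

[1] M. Ahookhosh and S. Ghaderi, Two globally convergent nonmonotone trust-region methods for unconstrained optimization, arXiv:1501.02011, 2015.

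[2] D.P. Bertsekas and J.N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*, Prentice-Hall, 1989.

[3] R.H. Byrd, On the convergence of constrained optimization methods with accurate Hessian information on a subspace, *SIAM J. Numer. Anal.*, 27 (1990), 141–153.

[4] A.R. Conn, N.I.M. Gould and Ph.L. Toint, *Trust-Region Methods*, SIAM, Philadelphia, 2000.

[5] N.Y. Deng, Y. Xiao and F.J. Zhou, Nonmonotonic trust region algorithm, *J. Optim. Theory Appl.*, 76 (1993), 259–285.

[6] A. Ding, T.H. Tran and L.N. Vicente, Non-monotone direct-search methods for deterministic and stochastic derivative-free optimization, arXiv:2609.11567, 2026.

[7] G.N. Grapiglia and E.W. Sachs, A generalized worst-case complexity analysis for non-monotone line searches, arXiv:1911.06072, 2019.

[8] L. Grippo, F. Lampariello and S. Lucidi, A nonmonotone line search technique for Newton's method, *SIAM J. Numer. Anal.*, 23 (1986), 707–716.

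[9] J. Nocedal and M.L. Overton, Projected Hessian updating algorithms for nonlinearly constrained optimization, *SIAM J. Numer. Anal.*, 22 (1985), 821–850.

[10] Ph.L. Toint, Non-monotone trust-region algorithms for nonlinear optimization subject to convex constraints, *Math. Programming*, 77 (1997), 69–94.

[11] J. Zhang and D. Zhu, A trust region dogleg method for nonlinear optimization, *Optimization*, 21 (1990), 543–557.

[12] D. Zhu, A nonmonotonic trust region technique for nonlinear constrained optimization, *J. Comput. Math.*, 13 (1995), 20–31.
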